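# Finiteness of the Stationary Set and Convergence of Online Gradient Method with Momentum for BP Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence theorems for BP neural networks often assume that the error function has finitely many stationary points. We show that whether this assumption is automatic depends on the activation function. For the two-layer network with spanning inputs, it holds for every training set if the activation is the arctangent or the Gauss error function. For the logistic function it holds for almost all inputs and every choice of targets, but we construct a training set with a curve of stationary points. The positive result extends to networks of any depth with logistic hidden layers and an arctangent or error function output layer: for every training set, the stationary points produce only finitely many output vectors. Consequently, the outputs converge along every bounded run of the online gradient method with momentum, in any sample order, whenever the learning rates tend to zero and have infinite sum.

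## 1. Introduction

A BP neural network is trained by gradient steps on a sum of squared errors [1]. This function is complicated even without a hidden layer. It can have spurious local minima [2], and their number can be exponential in the dimension [3]. Convergence proofs therefore often have two stages. One first shows that the gradient tends to zero, and then obtains convergence of the weights by assuming that the stationary set is finite [4-6]. C. Pan and G. Xie [6] follow this plan for the two-layer network, with momentum and with the samples rearranged in every cycle. Finiteness is their Assumption (A2), and they give no way to verify it.

The available finiteness theorems concern generic problems. E.D. Sontag [7] proved that, for generic regression data, the stationary points of a tanh network with one hidden layer give finitely many functions. C. Fefferman and S. Markel [8] stated a generic finiteness theorem for deeper networks. N. Bottman, Y. Cooper and A. Lerario [9] obtained isolated stationary points after adding a penalty with generic coefficients. These results do not apply to a prescribed training set, such as one with integer features or class labels. Arguments based on the Łojasiewicz inequality [10,11] avoid (A2), but they impose summability conditions on the learning rates and do not decide whether (A2) is true.

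This article removes the genericity assumption for the arctangent and the error function, and shows that it cannot be removed for the logistic function. The reason for the difference is algebraic. The logistic function is tied to its derivative by $g'=g(1-g)$. The other two functions satisfy no such relation, and we show that their values can be varied formally without varying their derivatives. The tool is J. Ax's theorem on exponentials [12], used to construct derivations in the spirit of [13]. Section 2 describes the networks and the algorithm, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Online gradient method with momentum for BP neural network

Let $(\xi^j,o^j)$, $j=1,\dots,J$, be the training samples. As in [6], the targets are arbitrary real numbers (or vectors, if there are several output neurons). Repeated inputs are allowed. Write $w$ for the vector of all weights and $y^j(w)$ for the output on $\xi^j$. Put

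$$E_j(w)=\tfrac12\|y^j(w)-o^j\|^2,\qquad E=\sum_{j=1}^J E_j,\qquad \Omega=\{w:\nabla E(w)=0\}. \tag{1}$$

We call $Y(w)=(y^1(w),\dots,y^J(w))$ the *output vector*. The two-layer network of [6] is

$$y^j=g(w\cdot\xi^j),\qquad w,\xi^j\in\mathbb R^n. \tag{2}$$

A threshold is represented by an input coordinate equal to 1. With hidden layers, redundant neurons can make $\Omega$ infinite for trivial reasons. The appropriate form of (A2) is then that $Y(\Omega)$ is finite.

A function is called *exp-log* if it is built from its variables and real constants by addition, multiplication, division by a nowhere vanishing function, exponentials, and logarithms of positive functions. Examples are tanh, softplus and the logistic function $\sigma(t)=1/(1+e^{-t})$. If the hidden neurons of a network use such activations, then the signal entering each output neuron is an exp-log function of $(w,\xi)$. This holds for any depth and any sharing of weights.

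In cycle $m$, the samples are presented in an arbitrary order $\pi_m$. Write $\Delta w^k=w^k-w^{k-1}$. Starting from $w^{-1}$ and $w^0$, the algorithm is

$$\Delta w^{k+1}=-\eta_m\nabla E_{\pi_m(j)}(w^k)+\tau_k\Delta w^k,\qquad k=mJ+j-1,\quad j=1,\dots,J. \tag{3}$$

We allow either a constant coefficient $\tau_k=\beta\in[0,1)$ or the adaptive coefficient of [6],

$$\tau_k=\eta_m^2\|p^k\|/\|\Delta w^k\|\qquad(\tau_k=0\text{ if }\Delta w^k=0). \tag{4}$$

Here $p^k$ is the gradient of $E_{\pi_m(j)}$, evaluated at $w^k$ or at $w^{mJ}$.

## 3. Main results

**Assumption (B1).** The inputs $\xi^1,\dots,\xi^J$ span $\mathbb R^n$.

Without (B1), every stationary point of (2) lies on a line of stationary points.

**Assumption (B2).** $\eta_m>0$, $\eta_m\to0$ and $\sum_m\eta_m=\infty$.

**Theorem 3.1** Let $g$ be $\arctan$ or $\operatorname{erf}$. For every training set, $Y(\Omega)$ is finite in each of the following cases.

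(i) Every output neuron has the form $g(V(w,\xi))$, where $V$ is exp-log.

(ii) There is one hidden layer and one linear output: $y^j=v_0+\sum_l v_l\,g(w_l\cdot\xi^j)$.

(iii) $g=\operatorname{erf}$, and the network is the three-layer BP network $y^j=g\big(v_0+\sum_l v_l\,g(w_l\cdot\xi^j)\big)$.

Moreover, the number of elements of $Y(\Omega)$ has a bound that depends only on the architecture and on $J$.

**Theorem 3.2** For the two-layer network (2) under Assumption (B1), the set $\Omega$ is finite for every choice of targets in each of the following cases.

(i) $g$ is a nonzero multiple of $\arctan\varphi(t)$ or $\operatorname{erf}\varphi(t)$, where $\varphi$ is an injective exp-log function.

(ii) $g$ is $\sigma$ or $\tanh$, and the entries of the inputs, apart from a possible threshold coordinate, are algebraically independent over $\mathbb Q$. This condition holds for almost all inputs.

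**Theorem 3.3** Let $g$ be $\sigma$ or $\tanh$. For some $n\le99$ there is a training set with inputs in $\{-1,0,1\}^n$, satisfying (B1), such that the stationary set of (2) contains an analytic arc on which $Y$ is not constant.

Thus Assumption (A2) of [6] can fail for the usual sigmoid. By Theorem 3.2(i), an arbitrarily small change of activation restores it for all spanning training sets at once, because $c^{-1}\arctan(c\tanh t)\to\tanh t$ uniformly as $c\to0$.

**Theorem 3.4** Consider a network and training set covered by Theorem 3.1 or 3.2. If Assumption (B2) holds and the sequence generated by (3) is bounded, then $\nabla E(w^k)\to0$ and $Y(w^k)$ converges. In the setting of Theorem 3.2, $w^k$ converges to a stationary point.

Boundedness cannot simply be omitted. For one sample with a nonzero input and target $\sup g$, the set $\Omega$ is empty when $g$ is $\arctan$, $\operatorname{erf}$ or $\sigma$.

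## 4. Proofs

A *stationary arc* is a real analytic germ $w(s)$ with values in $\Omega$. A dot denotes $d/ds$. The error $E$ is constant along every stationary arc.

**Lemma 4.1** For the networks in Section 3, if $Y$ is constant along every stationary arc, then $Y(\Omega)$ is finite. Its size is bounded in terms of the architecture and $J$.

*Proof.* The functions $\exp$, $\log$, $\arctan$ and $\operatorname{erf}$ are definable in one o-minimal structure [14]. The sets $\Omega$, parametrized by the training data, form a definable family. Hence their numbers of connected components are finite and uniformly bounded.

If $Y|_\Omega$ were not locally constant at $\bar w$, then $\bar w$ would lie in the closure of the semianalytic set $\{w\in\Omega:Y(w)\ne Y(\bar w)\}$. The curve selection lemma [15] would give a stationary arc from $\bar w$ into this set, which is impossible. So $Y$ is constant on each component. ∎

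Let $M$ be the field of germs of meromorphic functions of $s$, and let $\mathcal D$ be its space of Kähler differentials over $\mathbb C$. We use three standard facts.

- The $M$-linear maps $\mathcal D\to M$ correspond to the $\mathbb C$-derivations $\partial$ of $M$, through $dx\mapsto\partial x$.
- An element $x$ is algebraic over $\mathbb C(x_1,\dots,x_r)$ exactly when $dx$ is in the span of $dx_1,\dots,dx_r$.
- There is an additive Lie derivative $L$ on $\mathcal D$, given by $L(a\,dx)=\dot a\,dx+a\,d\dot x$.

For a holomorphic germ $x$, put

$$\alpha(x)=e^{-x}d(e^x)-dx. \tag{5}$$

The map $\alpha$ is $\mathbb Q$-linear and vanishes on constants. Direct calculation gives $L\alpha(x)=0$ and $d\alpha(x)=0$. Let $\mathcal E$ be the $M$-span of all the forms $\alpha(x)$.

**Lemma 4.2** (Ax) If $x_1,\dots,x_r$ are $\mathbb Q$-linearly independent modulo constants, then $\alpha(x_1),\dots,\alpha(x_r)$ are linearly independent over $M$.

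*Proof.* Theorem 3 of [12] states the following. Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Suppose that $u_\nu\neq0$ and $\partial u_\nu=u_\nu\partial x_\nu$ for all $\partial\in\Delta$, and that $x_1,\dots,x_r$ are $\mathbb Q$-linearly independent modulo $C$. Then

$$\operatorname{trdeg}_C C(x_1,\dots,x_r,u_1,\dots,u_r)\ge r+\operatorname{rank}(\partial x_\nu)_{\partial,\nu}.$$

Take $u_\nu=e^{x_\nu}$, and let $\Delta$ consist of all $\mathbb C$-derivations of $M$ that annihilate the $\alpha(x_\nu)$. It contains $d/ds$, so $C=\mathbb C$. The transcendence degree $T$ is the dimension of the span of all $dx_\nu$ and $du_\nu$. If the $\alpha(x_\nu)$ span a space of dimension $r_0$, then the rank above is $T-r_0$. Hence $r_0\ge r$. ∎

The next lemma adapts Ax's method to the error function. Related results on integration in terms of error functions appear in [16].

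**Lemma 4.3** Let $g=\operatorname{erf}$ and $\omega(z)=d(g(z))-g'(z)\,dz$. If $z_1,\dots,z_N$ are nonconstant holomorphic germs with $z_j\ne\pm z_k$ for $j\ne k$, then the $\omega(z_j)$ are linearly independent modulo $\mathcal E$.

*Proof.* Write $\theta_j=g(z_j)$, $u_j=g'(z_j)$, $\omega_j=\omega(z_j)$, and

$$\alpha_j=\alpha(-z_j^2)=du_j/u_j+2z_j\,dz_j.$$

Then

$$L\omega_j=\dot\theta_j\alpha_j,\qquad d\omega_j=u_j\,dz_j\wedge\alpha_j. \tag{6}$$

Suppose that $\sum c_j\omega_j\in\mathcal E$ is a nontrivial relation with as few terms as possible. Discard the unused indices and normalize $c_1=1$. Since $L\mathcal E\subset\mathcal E$, (6) gives $\sum\dot c_j\omega_j\in\mathcal E$. This relation has fewer terms, so all $c_j$ are constants.

Choose finitely many germs $x_\nu$, $\mathbb Q$-independent modulo constants, such that

$$\sum_jc_j\omega_j=\sum_\nu a_\nu\alpha(x_\nu),\qquad -z_j^2=\sum_\nu q_{j\nu}x_\nu+\text{const},\qquad q_{j\nu}\in\mathbb Q. \tag{7}$$

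Apply $L$ to the first identity. By Lemma 4.2, $a_\nu=\sum_jc_jq_{j\nu}\theta_j+\text{const}$. Now apply $d$ to the same identity. This gives $\sum c_ju_j\,dz_j\wedge\alpha_j=\sum c_j\,d\theta_j\wedge\alpha_j$, that is,

$$\sum_jc_j\,\omega_j\wedge\alpha_j=\sum_\nu\Big(\sum_jc_jq_{j\nu}\omega_j\Big)\wedge\alpha(x_\nu)=0. \tag{8}$$

The $\alpha(x_\nu)$ are independent, so by Cartan's lemma each inner sum belongs to $\mathcal E$. Minimality implies that $q_{j\nu}$ does not depend on $j$. Therefore $z_j^2=z_1^2+\kappa_j$ with distinct constants $\kappa_j$, and $\alpha_j=\alpha_1\ne0$.

By (8), $\sum c_j\omega_j$ is a multiple of $\alpha_1$. So for $\Theta=\sum c_j\theta_j$, the form $d\Theta$ lies in the span of $dz_1$ and $du_1$. Hence $\Theta$ is algebraic over $\mathbb C(z_1,u_1)$. Use $x=z_1^2$ as a coordinate near a generic point. For suitable branches,

$$\sum_jc_j\,g\big(\sqrt{x+\kappa_j}\big)$$

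is then algebraic over $\mathbb C(x,e^{-x})$.

Continue this function along a loop that surrounds $0$ and no other point $-\kappa_j$. It remains algebraic, and only its first term changes sign. Subtracting shows that $\operatorname{erf}t$ is algebraic over $\mathbb C(t,e^{-t^2})$. This contradicts Liouville's theorem that $\operatorname{erf}$ is not elementary [17]. ∎

**Lemma 4.4** Let $g$ be $\arctan$ or $\operatorname{erf}$, and put $c(z)=\frac{d^2}{ds^2}g(z)$. There is a $\mathbb C$-derivation $\partial$ of $M$ such that, for every real analytic germ $z$,

$$\partial e^z=e^z\partial z,\qquad \partial(g(z))=g'(z)\,\partial z+c(z). \tag{9}$$

For $g=\operatorname{erf}$, there is also such a derivation with $c(z)=g''(z)\dot z^2$.

*Proof.* For $\operatorname{erf}$, both choices of $c$ are odd in $z$ and vanish on constants, and the same is true of $\omega$. By Lemma 4.3, some linear map $\mathcal D\to M$ vanishes on $\mathcal E$ and sends every $\omega(z)$ to $c(z)$. This is (9).

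For $\arctan$, let $\operatorname{Im}x$ be the germ whose Taylor coefficients are the imaginary parts of those of $x$. The map $x\mapsto-i\operatorname{Im}\ddot x$ is $\mathbb Q$-linear and vanishes on constants. Apply Lemma 4.2 to a $\mathbb Q$-basis of the holomorphic germs modulo constants. We obtain a derivation with

$$e^{-x}\partial e^x-\partial x=-i\operatorname{Im}\ddot x$$

for every holomorphic $x$. Real $x$ gives the first identity of (9). For $\theta=\arctan z$, take $x=2i\theta$, so that $e^x=(1+iz)/(1-iz)$. Then $\partial z/(1+z^2)-\partial\theta=-\ddot\theta$, which is the second identity. ∎

We next prepare the counterexample. Put

$$\varepsilon=2\arctan(\sqrt3/300),\qquad \kappa=9\varepsilon.$$

Then $8\kappa<\pi/3$, and both $e^{i\varepsilon}$ and $e^{i\pi/3}$ belong to $\mathbb Q(\sqrt{-3})$. Start from the two quadruples

$$\Big(\kappa,\,2\kappa;\ \tfrac\pi3+4\kappa,\,\tfrac{2\pi}3-\kappa\Big),\qquad \Big(\kappa,\,4\kappa;\ \tfrac\pi3+6\kappa,\,\tfrac{2\pi}3-\kappa\Big). \tag{10}$$

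In each, add $0$ or $\pi/3$ to both the first and third entries. Independently, add $0$ or $\pi/3$ to both the second and fourth entries. This produces eight quadruples.

The *window* with centre $x$ is $\{x+k\varepsilon:k\in\mathbb Z,\ |k|\le4\}$. Each of the eight quadruples defines a *box*. The box consists of all $(a,b;c,d)$ whose entries lie in the four corresponding windows and satisfy

$$c+d=a+b+\pi. \tag{11}$$

There are eleven windows. They occupy disjoint subintervals of $(0,\pi)$, and the four windows of a box are distinct. Let $\mathcal A$ be the set of these 99 angles and $\mathcal Q$ the union of the boxes. For a member of $\mathcal Q$, write

$$\Phi=a+b,\qquad A=\cos(a-b),\qquad B=\cos(c-d).$$

We call $a,b$ partners, and likewise $c,d$. The partner of $x$ is denoted by $x^*$. For each $x\in\mathcal A$,

$$\sum_{\text{quadruples containing }x}e^{3ix^*}=0. \tag{12}$$

Indeed, by construction these quadruples occur in pairs in which the partners of $x$ differ by $\pi/3$.

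**Lemma 4.5** Given $U,Z:\mathcal A\to\mathbb C$, define

$$\begin{aligned}
f&=\operatorname{Re}\big(U(a)e^{i(b-a)}+U(b)e^{i(a-b)}\big),\\
h&=\tfrac12\operatorname{Re}\big(U(a)+U(b)+Z(a)e^{2ib}+Z(b)e^{2ia}\big),\\
\ell&=\tfrac14\operatorname{Re}\big((Z(a)+Z(b))e^{i(a+b)}\big).
\end{aligned}$$

Let $\tilde f,\tilde h,\tilde\ell$ be the same expressions at $(c,d)$, and put

$$R=Bh+A\tilde h-\tfrac12(f+\tilde f)-\ell-\tilde\ell.$$

If $h-Bf=\tilde h-A\tilde f$ throughout $\mathcal Q$, then $\sum_{\mathcal Q}R=0$.

*Proof.* We use the difference operators

$$D_k\phi(x)=\phi(x+\varepsilon)-2\cos(k\varepsilon)\phi(x)+\phi(x-\varepsilon),$$

which annihilate $e^{\pm ikx}$. We also use the following observation for $k=1,2$. If $\operatorname{Re}(\phi_1(a)e^{ikb}+\phi_2(b)e^{ika})=0$ on a product of two windows, then

$$\phi_1=c_1e^{ikx}+c_2e^{-ikx},\qquad \phi_2=-c_1e^{ikx}-\bar c_2e^{-ikx} \tag{13}$$

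for some constants $c_1,c_2$. To see this, fix two neighbouring values of $b$ and solve for $\phi_1$. Do the same for $\phi_2$, and substitute.

*Step 1.* Fix a box and a value of $\Phi$. Distinct pairs $(a,b)$ then have distinct values of $A$, and likewise for $B$. The common value of $h-Bf$ and $\tilde h-A\tilde f$ is affine in each of $A$ and $B$. Hence there are real functions $p,q,r,t$ of $\Phi$ such that

$$f=r+tA,\qquad \tilde f=q+tB,\qquad h=p-qA,\qquad \tilde h=p-rB. \tag{14}$$

At each of the two extreme values of $\Phi$ there is only one quadruple. There, $t$ may be chosen freely, and (14) still determines $p,q,r$ consistently.

*Step 2.* Applying $D_1$ in both $a$ and $b$ annihilates $f$. By (14),

$$D_1^2r+(D_0D_2t)A=0$$

on the inner $7\times7$ square of pairs $(a,b)$. Each nonextreme value of $\Phi$ in this square occurs with at least two values of $A$, so both coefficients vanish there. Choose the two free values of $t$ so that $D_0D_2t$ also vanishes at the two extremes. Then $D_1^2r=0$ and $D_0D_2t=0$ throughout. The same argument applied to $\tilde f$ gives $D_1^2q=0$. Solving these recurrences, we get

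$$\begin{aligned}
r&=\operatorname{Re}\big((r_0+r_1\Phi)e^{i\Phi}\big),\\
q+r&=-\operatorname{Re}\big((\lambda+\lambda_1\Phi)e^{i\Phi}\big),\\
t&=t_0+t_1\Phi+\operatorname{Re}(t_2e^{2i\Phi}),
\end{aligned} \tag{15}$$

where $t_0,t_1$ are real and the other constants are complex.

One solution $U$ of $f=r+tA$ is

$$(r_0/2+r_1x)e^{2ix}+t_0/2+t_1x+\tfrac12t_2e^{4ix}.$$

By (13), on each of the first two windows there are therefore affine functions $\rho,\mu$ with

$$U=\rho e^{2ix}+\mu+\tfrac12t_2e^{4ix},\qquad \rho(a)+\rho(b)=r_0+r_1\Phi,\qquad \operatorname{Re}(\mu(a)+\mu(b))=t_0+t_1\Phi. \tag{16}$$

*Step 3.* Insert (15) and (16) into $h=p-qA$, and use $2Ae^{i\Phi}=e^{2ia}+e^{2ib}$. The result is

$$\operatorname{Re}\big(Z_1(a)e^{2ib}+Z_1(b)e^{2ia}\big)=G(\Phi)+H(a)+H(b), \tag{17}$$

where

$$Z_1=Z-\rho-\lambda-\lambda_1x,\qquad G=2p-t_0-t_1\Phi,\qquad H=\operatorname{Re}\big(\lambda_1xe^{2ix}-\tfrac12t_2e^{4ix}\big).$$

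Applying $D_2$ in both variables gives

$$D_2^2G(\Phi)+(2-2\cos2\varepsilon)\big(D_2H(a)+D_2H(b)\big)=0.$$

Compare $(a+\varepsilon,b)$ with $(a,b+\varepsilon)$. This shows that six consecutive increments of $D_2H$ are equal. But

$$D_2H=\operatorname{Re}\big(2i\varepsilon\lambda_1\sin(2\varepsilon)\,e^{2ix}-t_2(\cos4\varepsilon-\cos2\varepsilon)e^{4ix}\big),$$

and $1,e^{\pm2ix},e^{\pm4ix}$ are independent on five consecutive points. Thus $\lambda_1=t_2=0$.

It follows that $H=0$ and $D_2^2G=0$, so $G=\operatorname{Re}((G_0+G_1\Phi)e^{2i\Phi})$. One solution of (17) is $Z_1=(G_0/2+G_1x)e^{2ix}$. By (13), on each of the first two windows,

$$U=\rho e^{2ix}+\mu,\qquad Z=\rho+\lambda+\psi e^{2ix}+\zeta e^{-2ix}. \tag{18}$$

Here $\psi$ is affine, the constant $\zeta$ on one window is minus the conjugate of that on the other, and

$$2p-t=\operatorname{Re}\big((\psi(a)+\psi(b))e^{2i\Phi}\big). \tag{19}$$

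The same reasoning applies to $(c,d)$, with $q$ and $r$ exchanged. By (11) and (15), the constant $\lambda$ is replaced there by $-\lambda$.

*Step 4.* The representation (18) is unique on a window of nine points. So $\lambda$ and $\psi$ depend only on the window, and not on the box.

The first box in (10) shows that the windows with centres $\kappa$ and $\pi/3+4\kappa$ have opposite values of $\lambda$. The box with centres $(\kappa,\pi/3+4\kappa;\pi/3+6\kappa,\pi-\kappa)$ shows that they have equal values. Hence $\lambda=0$ in every box that uses the window $\kappa$. Each other box shares its second window with one of these. Therefore $\lambda=0$ and $q+r=0$ in all boxes.

Now (14) gives $R=\frac12(2p-t)(A+B)-\ell-\tilde\ell$. By (18),

$$4\ell=r+\operatorname{Re}\big(\psi(a)e^{i(3a+b)}+\psi(b)e^{i(a+3b)}\big),$$

because the terms containing $\zeta$ cancel. Combining this with (19) yields

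$$\tfrac12(2p-t)A-\ell=\tfrac14\operatorname{Re}\big(\psi(a)e^{ia}e^{3ib}+\psi(b)e^{ib}e^{3ia}\big)-\tfrac14r.$$

Add the corresponding identity for $(c,d)$ and use $q+r=0$. We obtain

$$R=\tfrac14\sum_{x\in\{a,b,c,d\}}\operatorname{Re}\big(\psi(x)e^{ix}e^{3ix^*}\big).$$

The sum over $\mathcal Q$ vanishes by (12). ∎

The last lemma is standard in stochastic approximation; compare [18].

**Lemma 4.6** Let $E$ be smooth with $E(\Omega)$ finite, and assume (B2). If a bounded sequence satisfies $u_{m+1}=u_m-\eta_m(\nabla E(u_m)+o(1))$, then its set of limit points is a connected subset of $\Omega$.

*Proof.* Taylor's formula gives

$$E(u_{m+1})-E(u_m)=-\eta_m\big(\|\nabla E(u_m)\|^2+o(1)\big). \tag{20}$$

Suppose that $E(u_m)$ does not converge. Choose an interval $[a,b]$, $a<b$, strictly between its lower and upper limits and disjoint from $E(\Omega)$. For large $m$, the increment (20) is smaller than $b-a$, and it is negative whenever $E(u_m)\in[a,b]$. So the values cannot cross $[a,b]$ upwards, a contradiction.

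Suppose that a limit point $\bar u$ is not stationary. Then $\|\nabla E\|\ge c>0$ on some ball $B(\bar u,2\varrho)$. After each late visit to $B(\bar u,\varrho)$, the steps starting in the larger ball have total learning rate at least $\varrho/C$ before the sequence leaves it, for a fixed $C$. By (20), $E$ then falls by at least $c^2\varrho/(2C)$. This contradicts its convergence.

The limit set is connected because the sequence is bounded and its steps tend to zero. ∎

**Proof of Theorem 3.1:**

Fix a stationary arc. Index the scalar outputs by $j$, and put $r_j=y^j-o^j$. Since $E$ is constant,

$$0=\ddot E=\sum_j(\dot y^j)^2+\sum_jr_j\ddot y^j. \tag{21}$$

By Lemma 4.1, it is enough to show that $\sum_j r_j\ddot y^j=0$.

(i) Take $\partial$ from Lemma 4.4 with the first choice of $c$. The first identity of (9) gives the usual chain rule for exponentials and logarithms. By induction on the expression for $V$, we get $\partial V=\nabla_wV\cdot\partial w$. Hence $\partial y^j=\nabla y^j\cdot\partial w+\ddot y^j$. Since $E$ is constant and $\nabla E=0$,

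$$0=\partial E=\nabla E\cdot\partial w+\sum_jr_j\ddot y^j=\sum_jr_j\ddot y^j.$$

For (ii) and (iii), write $z_{lj}=w_l\cdot\xi^j$, $\theta_{lj}=g(z_{lj})$ and $V_j=v_0+\sum_lv_l\theta_{lj}$. Put $\delta_j=r_j$ in (ii) and $\delta_j=r_jg'(V_j)$ in (iii). Stationarity in $w_l$ gives $v_l\sum_j\delta_j\dot\theta_{lj}=0$. One of these two analytic factors vanishes identically, so

$$\dot v_l\sum_j\delta_j\dot\theta_{lj}=0. \tag{22}$$

(ii) Stationarity in the $v_l$ and $v_0$, together with (22), gives $\sum_jr_j\ddot y^j=\sum_{l,j}r_jv_l\ddot\theta_{lj}$. For the derivation used in (i), the right side equals $\partial E=0$.

(iii) Expand $\sum_jr_j\ddot y^j$. The terms containing second derivatives of weights add up to $\nabla E\cdot\ddot w=0$. The mixed terms vanish by (22). What remains is

$$\sum_jr_jg''(V_j)\dot V_j^2+\sum_{l,j}\delta_jv_l\,g''(z_{lj})\dot z_{lj}^2.$$

This equals $\partial E=0$ for the second derivation of Lemma 4.4. ∎

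**Proof of Theorem 3.2:**

By (B1), $Y$ is injective, so it suffices to show that $Y(\Omega)$ is finite. Case (i) follows from Theorem 3.1(i) after rescaling the targets.

In case (ii) we may take $g=\sigma$, since $\tanh t=2\sigma(2t)-1$. By Lemma 4.1, we must exclude a nonconstant stationary arc. Along such an arc, put $V_j=w\cdot\xi^j$ and $\delta_j=(\sigma(V_j)-o^j)\sigma'(V_j)$. The vector $\delta$ is not identically zero, since otherwise $Y$ would be constant.

Because $\sigma$ is rational in $e^t$, we have $d(\sigma(V_j))=\sigma'(V_j)(dV_j+\alpha(V_j))$. Thus, in $\mathcal D$,

$$0=dE=\nabla E\cdot dw+\sum_j\delta_j\alpha(V_j)=\sum_j\delta_j\alpha(V_j).$$

Choose a maximal subfamily $(x_\nu)$ of the $V_j$ that is $\mathbb Q$-independent modulo constants. Write $V_j=\sum_\nu q_{j\nu}x_\nu+\text{const}$ with rational $q_{j\nu}$. Lemma 4.2 gives $\sum_j\delta_jq_{j\nu}=0$ for every $\nu$.

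Let $X_0$ be the input matrix without its threshold column, and let $w_0$ be the corresponding weights. Let $Q$ be a rational matrix whose columns are a basis for the span of the columns of $(q_{j\nu})$ and of the threshold column, if there is one. Then

$$\delta^{\mathsf T}[X_0\ \ Q]=0,\qquad X_0\dot w_0\in\operatorname{range}Q. \tag{23}$$

Some maximal minor of $[X_0\ \ Q]$ is a nonzero rational polynomial in the entries of $X_0$. By algebraic independence, this matrix has full rank. Its rows are dependent by (23), so its columns are independent. The second part of (23) now gives $\dot w_0=0$.

Only the threshold $b$ can therefore move. Write $V_j=b+c_j$. Then $E$ is a rational function of $e^b$, and its $j$th term has a double pole at $-e^{-c_j}$ with positive leading coefficient. These poles cannot cancel, so $E$ is not constant in $b$. This is a contradiction. ∎

**Proof of Theorem 3.3:**

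Again take $g=\sigma$. Use one weight $w_x$ for each $x\in\mathcal A$, and consider the arc

$$w_x(s)=\log P_x,\qquad P_x=\cos(s+x),$$

for $s$ near $-\pi/2$, where all $P_x$ are positive. To each $(a,b;c,d)\in\mathcal Q$ attach the input $\xi$ for which $w\cdot\xi=w_a+w_b-w_c-w_d$. Put $S=\cos(2s+\Phi)$. By (11), $2P_aP_b=A+S$ and $2P_cP_d=B-S$. Therefore

$$\sigma(w(s)\cdot\xi)=\frac{A+S}{A+B}, \tag{24}$$

which is not constant in $s$.

The numbers $A+B$ are positive. They are also rational, because every $e^{ix}$ with $x\in\mathcal A$ lies in $\mathbb Q(\sqrt{-3})$. Choose a positive integer $K$ such that all the numbers $K(A+B)^3$ are integers. Include each input $K(A+B)^3$ times, with target $(A+\gamma)/(A+B)$. Here $\gamma$ is a real unknown, one for each quadruple.

By (24), the copies of one input contribute $K(A+S)(B-S)(S-\gamma)\,\xi$ to $\nabla E$. Hence $\partial E/\partial w_x=2KP_xW_x$, where

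$$W_x=\sum_{\text{quadruples containing }x}P_{x^*}\big(-S_x^2+uS_x+v\big),\qquad S_x=\cos(2s+x+x^*).$$

In this sum, $(u,v)=(B+\gamma,-\gamma B)$ if $x\in\{a,b\}$, and $(u,v)=(A-\gamma,\gamma A)$ if $x\in\{c,d\}$. Expanding the products of cosines gives $W_x=\operatorname{Re}(W_{x,1}e^{is}+W_{x,3}e^{3is}+W_{x,5}e^{5is})$, with

$$\begin{aligned}
W_{x,1}&=\sum\Big(\tfrac u2e^{ix}+(v-\tfrac12)e^{ix^*}\Big),\\
W_{x,3}&=\sum\Big(\tfrac u2e^{i(x+2x^*)}-\tfrac14e^{i(2x+x^*)}\Big),\\
W_{x,5}&=-\tfrac14\sum e^{i(2x+3x^*)}.
\end{aligned}$$

By (12), $W_{x,5}=0$. It remains to solve

$$W_{x,1}=W_{x,3}=0\qquad(x\in\mathcal A), \tag{25}$$

which is a finite system of real affine equations in the unknowns $\gamma$.

Every real linear combination of its left sides can be written, for some $U,Z:\mathcal A\to\mathbb C$, as

$$\sum_{x\in\mathcal A}\operatorname{Re}\Big(e^{-ix}\big(U(x)W_{x,1}+Z(x)W_{x,3}\big)\Big)=\sum_{\mathcal Q}\Big(\gamma\,(h-Bf-\tilde h+A\tilde f)+R\Big).$$

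The equality holds because the pair $(a,b)$ contributes $uh+(v-\frac12)f-\ell$, and similarly for $(c,d)$. By Lemma 4.5, whenever all the coefficients of the unknowns vanish, so does the constant term. Hence (25) has a solution. For the resulting targets, the whole arc is stationary.

Finally, keep only a maximal independent set of columns of the input matrix. Its column space is unchanged, so neither the attainable output vectors nor the stationary ones change. The new inputs lie in $\{-1,0,1\}^n$ with $n\le99$ and satisfy (B1). The arc is carried to a stationary arc by a linear map, and its outputs are still given by (24). ∎

**Proof of Theorem 3.4:**

Put $\beta=0$ if rule (4) is used. Since the weights are bounded, both rules give

$$\Delta w^{k+1}=\beta\Delta w^k-\eta_m\nabla E_{\pi_m(j)}(w^k)+O(\eta_m^2).$$

In particular, $\Delta w^k\to0$. Define $u_m=w^{mJ}+\frac\beta{1-\beta}\Delta w^{mJ}$. Throughout cycle $m$ we have $w^k-u_m=o(1)$. Summing over the cycle gives

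$$u_{m+1}=u_m-\frac{\eta_m}{1-\beta}\big(\nabla E(u_m)+o(1)\big),$$

whatever the order of the samples.

Since $Y(\Omega)$ is finite, so is $E(\Omega)$. By Lemma 4.6, the common limit set of $(u_m)$ and $(w^k)$ is a connected subset of $\Omega$. Thus $\nabla E(w^k)\to0$. The image of this limit set under $Y$ is finite and connected, so $Y(w^k)$ converges. If $\Omega$ is finite, the limit set is itself a single point. ∎

## 5. Conclusions

For the two-layer network with spanning inputs, finiteness of the stationary set is a theorem when the activation is the arctangent or the error function. For the logistic function and tanh, it holds for almost all inputs and all targets, but it is false in general. With an arctangent or error function output layer and exp-log hidden layers of any depth, every training set has finitely many stationary output vectors. Bounded online training with momentum then has convergent outputs under (B2) alone.

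Some questions are not settled here. The construction in Theorem 3.3 does not place the targets in the range of the sigmoid, and it does not show that the arc consists of local minima. It would be interesting to know whether either property can be achieved. The case of several arctangent or error function hidden layers also remains to be studied.
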